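# Hardness of beating the Borda count relative to the Condorcet component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sibony bounded the excess Kemeny cost of the Borda count by the suitably normalized sup norm of the Condorcet component of the profile, and bounded this norm by a sum of inconsistencies over triples. We determine how far efficient rules can lower the constants in these two guarantees when the number of candidates is unbounded. Unless P = NP, no polynomial-time rule improves the first by any constant factor. In the second, a polynomial-time rule achieves the constant 1/2, which is optimal if the Unique Games Conjecture holds and P ≠ NP.

## 1 Introduction

Ranking aggregation asks for one ranking of $n$ candidates that represents a profile $p$ of votes. Kemeny's rule minimizes the cost $\mathcal R_p(\sigma)$, the total number of pairwise disagreements between the ranking $\sigma$ and the votes. Any other rule can be assessed by its excess cost $\mathcal E_p(\sigma)=\mathcal R_p(\sigma)-\min_\tau\mathcal R_p(\tau)$.

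Kemeny's rule is NP-hard to compute [3]. The Borda count approximates its cost within a factor 5 [7], and there is a polynomial-time approximation scheme [12]. These guarantees are relative to the optimal cost, which can be large even when the pairwise margins are perfectly consistent.

Guarantees of another kind come from splitting the margins into a Borda component and a Condorcet, or cyclic, component (see [11], [16]). Zwicker [18] identified the latter as the source of intractability for a family of rules that includes Kemeny's. Sibony [17, theorem 4] proved that every Borda ranking $\sigma^{BC}$ satisfies

$$\mathcal E_p(\sigma^{BC})\ \le\ \Gamma(p)\ \le\ \frac{n-2}{n}\,\Delta(p). \tag{1}$$

Here $\Gamma(p)=\frac{n!}{3}\|p_{\mathcal C_n}\|_\infty$ measures the Condorcet component $p_{\mathcal C_n}$, and $\Delta(p)$ sums the inconsistencies of the triples containing candidate $n$. The Borda count ignores $p_{\mathcal C_n}$, so one might expect a rule that examines it to achieve a smaller constant. Indeed, on a purely cyclic profile, the better of any ranking and its reverse has excess cost at most $\Gamma(p)/2$. Hardness results for purely cyclic instances therefore cannot exclude the constant $1/2$.

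Our main result (theorem 3) is that **no polynomial-time rule guarantees $\mathcal E_p\le(1-\varepsilon)\Gamma(p)$ for a fixed $\varepsilon>0$, unless P = NP**. The proof builds a Condorcet component that is nearly maximal at a hidden ranking. At every ranking that can be found efficiently, either this component is nearly minimal or its gain is cancelled by a loss in the Borda component. The guarantee in terms of $\Delta$ behaves differently: an efficient rule achieves $\Delta(p)/2$ (theorem 4). The hardness of Maximum Acyclic Subgraph under the Unique Games Conjecture [10], which is the closest earlier lower bound, matches this constant.

## 2 Notations and general results

We write $\sigma(i)$ for the position of $i$ in $\sigma$, and set $\operatorname{sign}0=0$. For an antisymmetric matrix $M$, let

$$M[\sigma]=\sum_{i<j}M_{ij}\operatorname{sign}(\sigma(j)-\sigma(i)),\qquad \|M\|=\max_\sigma M[\sigma],\qquad \|M\|_1=\sum_{i<j}|M_{ij}|.$$

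Reversing $\sigma$ negates $M[\sigma]$, so $\|M\|=\max_\sigma|M[\sigma]|$. A *gradient* is a matrix $G_{ij}=g(j)-g(i)$, and it satisfies $\|G\|=\|G\|_1$. Put $\operatorname{div}M(i)=\sum_jM_{ij}$. The Borda and Condorcet components of $M$ are

$$M^{\mathcal B}_{ij}=\frac{\operatorname{div}M(i)-\operatorname{div}M(j)}n,\qquad M^{\mathcal C}=M-M^{\mathcal B}.$$

A gradient has zero Condorcet component, and $\|M^{\mathcal B}\|\le\sum_i|\operatorname{div}M(i)|$ for every $M$.

A profile is given as an explicit list of votes. Its margin $M_{ij}$ is the number of votes placing $i$ before $j$ minus the number placing $j$ before $i$. The Borda rankings are the maximizers of $M^{\mathcal B}[\cdot]$, and

$$\mathcal E_p(\sigma)=\frac{\|M\|-M[\sigma]}2,\qquad \Gamma(p)=\|M^{\mathcal C}\|,\qquad \Delta(p)=\sum_{i<j<n}|M_{ij}+M_{jn}+M_{ni}|. \tag{2}$$

To match the middle formula with [17], note that in the notation of that paper $M^{\mathcal B}[\cdot]=\frac1n\sum_i\operatorname{div}M(i)B_i\in\mathcal B_n$ and $M^{\mathcal C}[\cdot]=\frac1n\sum_{i<j}M_{ij}C_{i,j}\in\mathcal C_n$. Its proposition 1 and theorem 3 then give $M^{\mathcal C}[\cdot]=\frac{n!}3p_{\mathcal C_n}$.

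Every antisymmetric matrix with even integer entries is the margin matrix of a profile of $\|M\|_1$ votes, by McGarvey's construction [13]. Indeed, the votes $(i,j,\text{rest})$ and $(\text{reversed rest},i,j)$ add 2 to $M_{ij}$ and cancel on all other pairs.

We need two general lemmas. For binary words $z,z'\in\{0,1\}^T$ and $1\le t\le T$, define

$$D_t(z,z')=2^t(z'_t-z_t)\,\mathbb 1\{z_{<t}=z'_{<t}\}.$$

Call a random word *$R$-spread* if none of its values has probability above $R2^{-T}$. For every $z$,

$$\mathbb E|D_t(z,Z')|\le R\ \text{ if $Z'$ is $R$-spread},\qquad \mathbb E|D_t(z,Z')|=1\ \text{ if $Z'_{\le t}$ is uniform}. \tag{3}$$

**Lemma 1.** *Let $(Z,\xi)$ and $(Z',\xi')$ be independent, where $Z,Z'$ are $R$-spread and $\xi,\xi'$ each take at most $Q$ values. If $|\psi|\le1$ and $S\subset\{1,\dots,T\}$ is nonempty, then*

$$\frac1{|S|}\sum_{t\in S}\big|\mathbb E[D_t(Z,Z')\psi(\xi,\xi')]\big|\le2R\sqrt{\frac{2\ln(RQ)}{|S|}}.$$

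*Proof.* With $\chi_t=1-2Z_t$ and $\chi'_t=1-2Z'_t$, we have $D_t=2^{t-1}\mathbb 1\{Z_{<t}=Z'_{<t}\}(\chi_t-\chi'_t)$. Integrating $2^{t-1}\mathbb 1\{Z_{<t}=Z'_{<t}\}\psi$ over $(Z',\xi')$ gives a function of $(Z_{<t},\xi)$ bounded by $R$. The term containing $\chi_t$ is thus at most $R\,\mathbb E|\beta_t|$ in absolute value, where $\beta_t=\mathbb E[\chi_t\mid Z_{<t},\xi]$. Pinsker's inequality and the chain rule for Shannon entropy give

$$\sum_{t=1}^T\mathbb E\beta_t^2\le2\big(T\ln2-\operatorname{Ent}(Z\mid\xi)\big)\le2\ln(RQ).$$

Apply the Cauchy–Schwarz inequality, and treat $\chi'_t$ in the same way. □

Let $L=2^J$. A *random dyadic interval* $I\subset\{0,\dots,L-1\}$ is drawn by choosing $j$ uniformly in $\{1,\dots,J\}$, then choosing uniformly one of the $L/2^j$ consecutive blocks of length $2^j$. Its lower and upper halves are $I^-$ and $I^+$. If a function $e$ on dyadic intervals, singletons included, takes values in $[0,c]$, then telescoping over $j$ gives

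$$\mathbb E_I\big[\tfrac12e(I^-)+\tfrac12e(I^+)-e(I)\big]\le c/J. \tag{4}$$

**Lemma 2.** *For $\delta>0$ and $K\ge1$ there is a constant $c(\delta,K)$ with the following property. Let $P_0,\dots,P_{L-1}$ be probability measures on one space, and let $P_I$ denote their average over $I$. Let $\mathcal F_0,\dots,\mathcal F_{L-1}$ be successively finer finite partitions. For each $I$, with $m=\min I^+$, let $\mathcal A_I$ be a partition that refines $\mathcal F_{m-1}$ and is refined by $\mathcal F_m$. Call $A\in\mathcal A_I$ unbalanced if*

$$P_{I^-}(A)>(1+\delta)P_{I^+}(A)\qquad\text{and}\qquad\max_{k\in I^-}P_k(A)\le KP_{I^-}(A).$$

*Then $\mathbb E_I\sum_{A\text{ unbalanced}}P_{I^-}(A)\le c(\delta,K)/J$.*

*Proof.* Put $\gamma=(1+\delta)^{1/3}$ and choose $\alpha>1$ with $K^{\alpha-1}\le\gamma$. Define

$$\Phi_I(A)=\Big(\frac1{|I|}\sum_{k\in I}P_k(A)^{1/\alpha}\Big)^\alpha,\qquad\Psi_I=\tfrac12\Phi_{I^-}+\tfrac12\Phi_{I^+}-\Phi_I.$$

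This power mean is concave and homogeneous, so $\Phi_I$ is superadditive on disjoint sets. Convexity of $y\mapsto y^\alpha$ gives $\Phi_I\le P_I$ and $\Psi_I\ge0$.

If $\Phi_{I^-}>\gamma\Phi_{I^+}$, then $\Psi_I/\Phi_{I^-}=\frac{1+y^\alpha}2-(\frac{1+y}2)^\alpha$ for some $y\in[0,\gamma^{-1/\alpha}]$, and this is bounded away from zero. Hence $\Phi_{I^-}\le\gamma P_{I^+}+c_1\Psi_I$ always holds, for some $c_1\ge2$ depending only on $\delta$ and $K$. Letting $A'$ range over $\mathcal F_{\max I}$, we obtain for $A\in\mathcal A_I$

$$\Phi_{I^-}(A)-\gamma P_{I^+}(A)\le\Big(\Phi_{I^-}(A)-\sum_{A'\subset A}\Phi_{I^-}(A')\Big)+c_1\sum_{A'\subset A}\Psi_I(A'). \tag{5}$$

Set $e(I)=\sum_{A'\in\mathcal F_{\max I}}\Phi_I(A')\in[0,1]$. Since $\max I^+=\max I$,

$$\tfrac12e(I^-)+\tfrac12e(I^+)-e(I)=\tfrac12\Big(e(I^-)-\sum_{A'}\Phi_{I^-}(A')\Big)+\sum_{A'}\Psi_I(A').$$

The right sides of (5) are nonnegative. Their sum over $A$ is at most $c_1$ times this quantity, because $\sum_A\Phi_{I^-}(A)\le e(I^-)$.

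If $A$ is unbalanced, then $P_k(A)^{1/\alpha}\ge P_k(A)(KP_{I^-}(A))^{1/\alpha-1}$ for $k\in I^-$, so $\Phi_{I^-}(A)\ge K^{1-\alpha}P_{I^-}(A)$. The left side of (5) is then at least $(\gamma^{-1}-\gamma^{-2})P_{I^-}(A)$. We conclude with (4). □

## 3 Encoding of Label Cover by pairwise comparisons

A Label Cover instance is a bipartite graph on $U\cup W$ with a map $\pi_{aw}:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $(a,w)\in U\times W$. A labeling $\ell$ of the vertices satisfies this edge if $\pi_{aw}(\ell(a))=\ell(w)$.

**Theorem 1** ([2], [15]; see [8] for regularity)**.** *For each $\eta>0$ there are constants $R,d$ for which the following is NP-hard. Given an instance with $R$ labels in which every $w\in W$ has degree $d$, distinguish the YES case, where some labeling satisfies all edges, from the NO case, where none satisfies more than a fraction $\eta$.*

We turn such an instance into two matrices $H$ and $V$. The construction borrows the long code [4], the idea of testing only its linear part [1], and the use of arcs at many scales [5], [10]. The additional ingredient is a hierarchy of levels that reveal longer and longer prefixes of their words. Informally, the levels force $H$ and $V$ to be reversed together. If a fraction $f$ of the items follow a good labeling, then $2H-V$ has value about $\pm(2f^2-1)$, which stays in $[-1,1]$.

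Fix $L=2^J$ and an integer $N\ge2$. Put $T_k=N^{kN+1}$ for $0\le k<L$, and $T=T_{L-1}$. Throughout this section, $o(1)$ refers to $N\to\infty$ with the other constants fixed, uniformly over instances and rankings.

**Definition 1.** An *item* is a tuple $x=(a,k,z^1,\dots,z^R)$, where $a\in U$, $0\le k<L$, and the words $z^r\in\{0,1\}^T$ all have the same first $T_k$ bits. We call $k$ the *level* of $x$, and these common bits its *public word*. The set of items is $\mathcal X$.

For $w\in W$, the law $\mathbb P_w$ chooses a uniform neighbor $a$ of $w$, a uniform level $k$, and a uniform item with these $a$ and $k$. Given $(a,k)$, each $z^r$ is uniform, and the $R$ words are conditionally independent given the public word.

**Definition 2.** A *test* $(w,I,s,t)$ is drawn as follows. Choose $w\in W$ uniformly and, independently, a random dyadic interval $I$. Put $m=\min I^+$. Choose $s$ uniformly among the $N$ numbers $N^i$ with $(m-1)N<i\le mN$, and $t$ uniformly in $\{s+1,\dots,Ns\}$.

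Thus $T_{m-1}\le s<t\le Ns\le T_m$, so bit $t$ is public at the levels in $I^+$ but not at those in $I^-$. Let $\lambda^\pm(k)=\frac L{|I^\pm|}\mathbb 1\{k\in I^\pm\}$, and for two items $x,x'$ let $\Lambda^\pm=\lambda^\pm(k)\lambda^\pm(k')\le L^2$. Call $(r,r')$ *compatible* if $\pi_{aw}(r)=\pi_{a'w}(r')$. Define antisymmetric matrices on $\mathcal X$ by

$$H_{xx'}=2\,\mathbb E_{\rm test}\Big[\mathbb P_w(x)\mathbb P_w(x')\,\Lambda^-\sum_{(r,r')\text{ compatible}}D_t(z^r,z'^{r'})\Big],$$

$$V_{xx'}=2\,\mathbb E_{\rm test}\big[\mathbb P_w(x)\mathbb P_w(x')\,\Lambda^+D_t(z^1,z'^1)\big].$$

Writing $\mathbb E_w$ for expectation over two independent items of law $\mathbb P_w$, we have

$$H[\sigma]=\mathbb E_{\rm test}\mathbb E_w\Big[\Lambda^-\sum_{(r,r')\text{ compatible}}D_t(z^r,z'^{r'})\operatorname{sign}(\sigma(x')-\sigma(x))\Big], \tag{6}$$

and similarly for $V$. Lemma 1 will always be applied for fixed $(w,I,s)$, with $S=\{s+1,\dots,Ns\}$, $Q\le d^2LR\,4^s$ and $|\psi|\le L^2$. The resulting bound is $o(1)$.

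**Proposition 1.** *If $V_{xx'}>0$, then the public words of $x$ and $x'$ disagree at some position, and $x$ has a 0 at the first such position. Moreover, $\|V\|_1=1$, and both $\sum_x|\operatorname{div}H(x)|$ and $\sum_x|\operatorname{div}V(x)|$ are $o(1)$.*

*Proof.* The first claim holds because bit $t$ is public on $I^+$. All contributions to a given entry of $V$ have the same sign, so $\|V\|_1=\mathbb E_{\rm test}\mathbb E_w[\Lambda^+|D_t|]=1$ by (3).

The mean of $D_t(z,z')$ over a uniform $z'$ is $1-2z_t$. Hence

$$\operatorname{div}H(x)=2\,\mathbb E_{\rm test}\Big[\mathbb P_w(x)\lambda^-(k)\sum_rc_{aw}(r)(1-2z^r_t)\Big],$$

where $c_{aw}(r)\le R$ is the mean, over $a'$, of the number of $r'$ compatible with $r$. For a uniform word, the average of $1-2z_t$ over $t\in S$ has mean absolute value at most $|S|^{-1/2}$. Therefore $\sum_x|\operatorname{div}H(x)|\le2R^2/\sqrt{N(N-1)}$. The same argument applies to $V$. □

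**Proposition 2.** *Suppose that $\ell$ satisfies all edges, and let $\tau$ sort the items lexicographically by $z^{\ell(a)}$, with arbitrary tie-breaking. Then $V[\tau]=1$ and $H[\tau]=1+o(1)$.*

*Proof.* The claim on $V$ follows from proposition 1. In (6), the pair $(\ell(a),\ell(a'))$ is always compatible, and it contributes $\mathbb E_{\rm test}\mathbb E_w[\Lambda^-|D_t|]=1$.

Now fix $(r,r')$ and restrict to the event $(\ell(a),\ell(a'))\ne(r,r')$. Let $\zeta$ consist of the first $2s$ bits of $z^{\ell(a)}$. When $\zeta\ne\zeta'$, these prefixes determine the order of $x$ and $x'$. This part is $o(1)$ by lemma 1 with $\xi=(a,k,\zeta)$.

For the remaining part, suppose by symmetry that $\ell(a)\ne r$. We have $T_k\le s$ for $k\in I^-$, so the last $s$ bits of $\zeta$ are uniform given $(a,k,z^r,x')$. The event $\zeta=\zeta'$ thus has conditional probability at most $2^{-s}$, and its contribution is $o(1)$ by (3). □

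We next show that an arbitrary ranking $\sigma$ of $\mathcal X$ makes use of essentially one word per item. Give $x$ a random position $X$, uniform in $[\sigma(x),\sigma(x)+1)$, and call $\omega=(x,X)$ a *point*. We extend $\mathbb P_w$ and $\mathbb E_w$ to points. In (6), the sign may then be replaced by $\operatorname{sign}(X'-X)$.

For $a\in U$, consider the atomless law of $X$ given $a$, with a uniform level. Its quantiles cut the line into $4^s$ equally likely intervals, or *cells*. They form a partition $\mathcal P_{a,s}$ that becomes finer as $s$ grows. Let $\mathcal P_{w,s}$ be the common refinement of the $\mathcal P_{a,s}$ over the neighbors $a$ of $w$. It has at most $d\,4^s$ cells, each of $\mathbb P_w$-probability at most $4^{-s}$.

**Definition 3.** Let $\mu(\cdot\mid a,k,z^r)$ be the conditional law of $X$ given the vertex, the level and the $r$-th word. The index $r$ is *active* at $\omega$ if the cell $c\in\mathcal P_{a,T_k}$ containing $X$ satisfies $\mu(c\mid a,k,z^r)>1/N$. Let $\rho(\omega)$ be the least active index, or 1 if there is none. Put $Z=z^{\rho}$ and $Y=\pi_{aw}(\rho)$.

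Neither $\rho$ nor $Z$ depends on the test. Given $(a,k)$, the word $Z$ is $R$-spread by a union bound, and its first $T_k$ bits are uniform.

**Lemma 3.** *For every ranking $\sigma$,*

$$H[\sigma]=\mathbb E_{\rm test}\mathbb E_w\big[\Lambda^-\mathbb 1\{Y=Y'\}D_t(Z,Z')\operatorname{sign}(X'-X)\big]+o(1),$$

$$V[\sigma]=\mathbb E_{\rm test}\mathbb E_w\big[\Lambda^+D_t(Z,Z')\operatorname{sign}(X'-X)\big].$$

*Proof.* The second identity holds because $Z_{\le t}=z^1_{\le t}$ on $I^+$.

For the first, we begin by showing that two indices are rarely both active. Fix $a,k$ and a public word $v$. Each $c\in\mathcal P_{a,T_k}$ has conditional probability $\mu(c\mid a,k,v)\le L2^{T_k}4^{-T_k}\le L2^{-N}$. For $r_1\ne r_2$, the variables $\mu(c\mid a,k,z^{r_1})$ and $\mu(c\mid a,k,z^{r_2})$ are conditionally independent, with mean $\mu(c\mid a,k,v)$. By Markov's inequality, the probability that both exceed $1/N$ for some cell $c$ is at most

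$$N^2\sum_c\mu(c\mid a,k,v)^2\le N^2L2^{-N}.$$

So a point has two active indices with probability $o(1)$.

It remains to show, for fixed $(r,r')$, that the event $(\rho,\rho')\ne(r,r')$ contributes $o(1)$ to (6). Pairs of points in different cells of $\mathcal P_{w,s}$ contribute $o(1)$, by lemma 1 with $\xi=(a,k,\rho,\text{cell of }X)$.

For pairs in the same cell, we bound the integrand in absolute value and suppose by symmetry that $\rho\ne r$. Then either $\omega$ has two active indices or $r$ is inactive. The first case contributes $o(1)$ by (3). In the second, condition on $(a,k,z^r,\omega')$ with $k\in I^-$. This fixes $D_t(z^r,z'^{r'})$ and the cell $c\in\mathcal P_{a,T_k}$ containing $X'$. Since $T_k\le s$, we must have $X\in c$. By definition 3, the event that $X\in c$ and $r$ is inactive has conditional probability at most $1/N$. This case contributes at most $L^2/N$ by (3). □

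**Proposition 3.** *In the NO case, $\|H\|\le2\eta+8R/J+o(1)$.*

*Proof.* Fix $\sigma$. Given $I$, $t$ and $u\in\{0,1\}^t$, put

$$q_{a,u}(r)=2^t\,\mathbb P(\rho=r,\ Z_{\le t}=u\mid a,\ k\in I^-),\qquad Q_{w,u}(y)=\frac1d\sum_{a\sim w}\ \sum_{r:\,\pi_{aw}(r)=y}q_{a,u}(r).$$

Let $u$ be uniform, and let $\bar u$ be $u$ with its last bit flipped. Lemma 3 gives

$$|H[\sigma]|\le\mathbb E_{{\rm test},u}\langle Q_{w,u},Q_{w,\bar u}\rangle+o(1)\le\mathbb E_{{\rm test},u}\|Q_{w,u}\|_2^2+o(1). \tag{7}$$

The total mass $|q_{a,u}|=\sum_rq_{a,u}(r)$ is usually close to 1. To see this, fix $a$ and let $f_I\le R$ be the density of $Z$ given $a$ and $k\in I$, relative to the uniform law on words. The mean of $f_{I^-}$ over the words with prefix $u$ is $|q_{a,u}|$, while that of $f_{I^+}$ is 1. Apply (4) to $e(I)=\|f_I\|_{L^2}^2\le R$. With Jensen's inequality and the parallelogram identity, this gives

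$$\mathbb E_{I,t,u}(|q_{a,u}|-1)^2\le\mathbb E_I\|f_{I^-}-f_{I^+}\|_{L^2}^2\le4R/J.$$

Normalize $q_{a,u}$ to a probability vector $\hat q_{a,u}$, chosen arbitrarily if the mass is zero, and define $\hat Q_{w,u}$ from these vectors. Then $\|Q_{w,u}-\hat Q_{w,u}\|_2\le\frac1d\sum_{a\sim w}\big||q_{a,u}|-1\big|$, which has mean square at most $4R/J$.

For fixed $(I,t,u)$, label each $a$ at random according to $\hat q_{a,u}$, and each $w$ by a maximizer of $\hat Q_{w,u}$. Since we are in the NO case, the average of $\max_y\hat Q_{w,u}(y)$ over $w$ is at most $\eta$. So is the average of $\|\hat Q_{w,u}\|_2^2$. Inserting $\|Q\|_2^2\le2\|\hat Q\|_2^2+2\|Q-\hat Q\|_2^2$ in (7) finishes the proof. □

In the YES case, $H$ and $V$ each reach a value close to 1, so $\|2H-V\|$ could a priori be 3 or more. The next proposition is the central estimate.

**Proposition 4.** *For every instance, every $\delta>0$ and every $K\ge1$,*

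$$\|2H-V\|\le2(1+\delta)^2-1+\frac{2R}K+\frac{2R\,c(\delta,K)}J+o(1).$$

*Proof.* Fix $\sigma$ and abbreviate $D_t=D_t(Z,Z')$. For quantities depending on the test, $\approx$ means that the absolute difference has mean $o(1)$. Given $w$, let $\mathcal G_s$ be the partition of the points according to $Z_{\le s}$ and the cell of $X$ in $\mathcal P_{w,s}$. These partitions become finer as $s$ grows. Below, $A$ ranges over the atoms of $\mathcal G_s$ of positive probability.

*Step 1: decoupling.* Put $\theta=(k,Y)$, which takes at most $LR$ values. For each test, consider functions $\phi_A(\theta,\theta')$ bounded by $L^2$ in absolute value. Consider also a function $F$ of the two atoms of $\mathcal G_{Ns}$ containing $\omega$ and $\omega'$, with $|F|\le|D_t|$. We claim that

$$\sum_A\mathbb E_w[\mathbb 1_{A\times A}\,\phi_AF]\approx\sum_A\mathbb E_w[\phi_A\mid A\times A]\ \mathbb E_w[\mathbb 1_{A\times A}F]. \tag{8}$$

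Let $\epsilon_s(\omega)$ be the $\ell_1$ distance between the conditional laws of $\theta$ given $\mathcal G_{Ns}$ and given $\mathcal G_s$. The corresponding product laws of $(\theta,\theta')$ are at distance at most $\epsilon_s(\omega)+\epsilon_s(\omega')$. Conditioning both points on $\mathcal G_{Ns}$ and using (3), we bound the error in (8) by $2L^2R\,\mathbb E_w\epsilon_s$.

Given $(w,I)$, the $N$ possible pairs $(s,Ns)$ are consecutive steps of one filtration. The conditional probability of each value of $\theta$ is a martingale in $[0,1]$, so its squared increments have total mean at most 1. Hence $\mathbb E_w\epsilon_s$ has average at most $LR/\sqrt N$ over $s$, which proves (8).

*Step 2: a common factor for $H$ and $V$.* In both expressions of lemma 3, pairs in different cells of $\mathcal P_{w,s}$ contribute $o(1)$, by lemma 1 with $\xi=(\theta,\text{cell of }X)$. Any remaining pair with $D_t\ne0$ lies in a single atom $A$, since $s<t$.

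Let $F_0=D_t\operatorname{sign}(X'-X)$ if $X$ and $X'$ lie in different cells of $\mathcal P_{w,Ns}$, and $F_0=0$ otherwise. Replacing $D_t\operatorname{sign}(X'-X)$ by $F_0$ changes either expression by at most $L^22^t4^{-Ns}=o(1)$. Write $P_k=\mathbb P_w(\cdot\mid k)$ and

$$h_A=\frac{P_{I^-}(A)}{\mathbb P_w(A)},\qquad b_A=\frac{P_{I^+}(A)}{\mathbb P_w(A)},\qquad\nu_A=\mathbb E_w[\mathbb 1_{A\times A}|D_t|].$$

Given $A\times A$, the means of $\Lambda^-$ and $\Lambda^+$ are $h_A^2$ and $b_A^2$. The conditional mean $\kappa_A$ of $\Lambda^-\mathbb 1\{Y=Y'\}$ lies in $[0,h_A^2]$. Applying (8) twice with $F=F_0$ yields

$$(2H-V)[\sigma]=\mathbb E_{\rm test}\sum_A(2\kappa_A-b_A^2)\,\mathbb E_w[\mathbb 1_{A\times A}F_0]+o(1)\le\mathbb E_{\rm test}\sum_A|2\kappa_A-b_A^2|\,\nu_A+o(1). \tag{9}$$

*Step 3: comparison of the two halves of $I$.* Call $A$ *spiked* if $P_{l}(A)>KP_{I^-}(A)$ for some $l=l(A)\in I^-$, and define unbalanced atoms as in lemma 2. Every other atom has $h_A\le(1+\delta)b_A$. Therefore

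$$|2\kappa_A-b_A^2|\le\big(2(1+\delta)^2-1\big)b_A^2+2h_A^2\,\mathbb 1\{A\text{ is spiked or unbalanced}\}. \tag{10}$$

We apply (8) three more times, now with $F=|D_t|$.

First take $\phi_A=\Lambda^+$. The left side of (8) is at most $\mathbb E_w[\Lambda^+|D_t|]=1$, so

$$\mathbb E_{\rm test}\sum_Ab_A^2\nu_A\le1+o(1).$$

Next take $\phi_A=\lambda^-(k)\,L\,\mathbb 1\{k'=l(A)\}$ on spiked atoms, and zero elsewhere. On a spiked atom its conditional mean is $h_AP_{l(A)}(A)/\mathbb P_w(A)\ge Kh_A^2$. Since $Z'$ is $R$-spread given $k'$, the left side of (8) is at most $R\sum_AP_{I^-}(A)=R$. Thus

$$\mathbb E_{\rm test}\sum_{A\text{ spiked}}h_A^2\nu_A\le R/K+o(1).$$

Finally take $\phi_A=\Lambda^-$ on unbalanced atoms, and zero elsewhere. The left side of (8) is at most $R\sum_{A\text{ unbalanced}}P_{I^-}(A)$. For each $w$, apply lemma 2 with $\mathcal F_k=\mathcal G_{T_k}$ and $\mathcal A_I=\mathcal G_s$, taking for each $I$ the value of $s$ that maximizes this sum. We get

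$$\mathbb E_{\rm test}\sum_{A\text{ unbalanced}}h_A^2\nu_A\le R\,c(\delta,K)/J+o(1).$$

These three bounds, together with (9) and (10), prove the proposition. □

**Theorem 2.** *For every $\delta\in(0,1)$, the constants $\eta,J,N$ can be chosen so that the following hold for the instances of theorem 1.*

1. *Always, $\|2H-V\|\le1+\delta$ and $\sum_x|\operatorname{div}(2H-V)(x)|\le\delta$.*
2. *In the YES case, the ranking $\tau$ of proposition 2 has $H[\tau]\ge1-\delta$ and $V[\tau]=1$.*
3. *In the NO case, $\|H\|\le\delta$.*

*The matrices have order $O(|U|)$, have a common denominator $O(|W|)$, and are computable in polynomial time.*

*Proof.* Take $\eta=\delta/4$, which fixes $R$ and $d$. Use propositions 1 to 4, with $\delta/10$ in place of $\delta$ in the last one. Choose $K$, then $J$, then $N$ sufficiently large. None of these constants depends on the size of the instance. □

## 4 Polynomial-time approximation of Kemeny's rule

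We now add a gradient that penalizes every violation of $V$ but costs the hidden ranking almost nothing.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. The numbers of candidates and of votes are part of the input.*

1. *Unless P = NP, no polynomial-time rule outputs, for every profile $p$, a ranking $\sigma$ with*
$$\mathcal E_p(\sigma)\le(1-\varepsilon)\,\Gamma(p).$$
*Unless RP = NP, no randomized polynomial-time rule meets this bound in expectation.*
2. *Given a profile with $\Gamma(p)>0$ and one of its Borda rankings, it is NP-hard to distinguish $\mathcal E_p(\sigma^{BC})\ge(1-\varepsilon)\Gamma(p)$ from $\mathcal E_p(\sigma^{BC})\le\varepsilon\,\Gamma(p)$.*

*Proof.* We may assume that $\varepsilon$ is rational. Apply theorem 2 with $\delta=\varepsilon/10$, and put

$$B=\lceil2L2^T|\mathcal X|/\delta\rceil,\qquad n_k=B^{\,2^L-2^{L-k}}\quad(0\le k<L).$$

These integers are polynomially bounded. For $k<L-1$ they satisfy

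$$n_{k+1}\ge Bn_k,\qquad n_kn_{L-1}/n_{k+1}^2=B^{-2}. \tag{11}$$

The candidates are $n_k$ copies of each item of level $k$. For copies of items $x,x'$ of levels $k,k'$, the entries of $\tilde H$ and $\tilde V$ are $H_{xx'}/(n_kn_{k'})$ and $V_{xx'}/(n_kn_{k'})$. The value of a ranking of the copies is the expected value of the ranking induced on one uniformly chosen copy of each item. Hence the norm bounds of theorem 2 hold for $\tilde H$ and $\tilde V$. The total absolute divergence is unchanged, $\|\tilde V\|_1=1$, and $\tau$ keeps its values when the copies of each item are placed consecutively.

For a copy of an item $x$ of level $k$, and for $j\le k$, let $v_j(x)$ be the integer whose binary digits are the first $T_j$ public bits. Define

$$g(x)=\sum_{j=0}^k\frac{2v_j(x)}{n_j^2},\qquad G_{xx'}=g(x')-g(x),\qquad M=G+2\tilde H-\tilde V.$$

Pairs of candidates are of two kinds.

*The public words disagree at some position.* Say that $x$ is lexicographically first, and let $j\le\min(k,k')$ be least with $v_j(x)\ne v_j(x')$. By (11),

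$$G_{xx'}\ge\frac{2-2L2^TB^{-2}}{n_j^2}\ge\frac1{n_kn_{k'}}\ge\tilde V_{xx'}\ge0.$$

By proposition 1, $\tilde V$ vanishes on all other pairs, so $\|G-\tilde V\|_1=\|G\|_1-1$. In the YES case, $\tau$ orders every pair of this kind in agreement with $G$.

*One public word is a prefix of the other.* Say that $k\le k'$. Then $G_{xx'}=0$ if $k=k'$, and $|G_{xx'}|\le2L2^T/n_{k+1}^2$ otherwise. By (11), the sum of $|G_{xx'}|$ over all such pairs of candidates is at most $2L2^T|\mathcal X|^2B^{-2}\le\delta$. In the YES case it follows that $G[\tau]\ge\|G\|_1-2\delta$.

Set $\Theta=\|G\|_1-1+2\delta$. Theorem 2 now gives

$$\|M\|\le\Theta\ \text{ in the NO case},\qquad\|M\|\ge\Theta+2-6\delta\ \text{ in the YES case}. \tag{12}$$

Since $G$ is a gradient and $\|(2\tilde H-\tilde V)^{\mathcal B}\|\le\delta$, in both cases we also have

$$\|M^{\mathcal C}\|\le1+2\delta,\qquad\|M^{\mathcal B}\|\ge\|G\|_1-\delta. \tag{13}$$

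The entries of $M$ are polynomially bounded and have a polynomially bounded common denominator. McGarvey's construction therefore produces, in polynomial time, a profile $p$ whose margins are a positive multiple of $M$. The quantities in (2) are homogeneous, so we divide them all by this multiple.

In the YES case, (12) and (13) show that

$$M[\sigma]\le\Theta\quad\Longrightarrow\quad\mathcal E_p(\sigma)\ge1-3\delta>(1-\varepsilon)\Gamma(p). \tag{14}$$

A rule as in part 1 thus returns a ranking with $M[\sigma]>\Theta$ in the YES case. No such ranking exists in the NO case, so the rule decides Label Cover. By Markov's inequality, a randomized rule meets the bound $(1-\varepsilon/2)\Gamma(p)$ with probability at least $\varepsilon/2$. The reduction for $\varepsilon/2$ then decides Label Cover with one-sided error. This proves part 1.

For part 2, compute a Borda ranking of $p$. If $M[\sigma^{BC}]>\Theta$, we are in the YES case, and we output the fixed profile $123,231,312$ with its Borda ranking $321$. This ranking has $\mathcal E=\Gamma=1$. Otherwise we output $(p,\sigma^{BC})$. In the YES case, (14) applies, and $\Gamma(p)>0$ by (1). In the NO case, (13) gives

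$$\Theta\ge\|M\|\ge M[\sigma^{BC}]\ge\|G\|_1-\delta-\Gamma(p)\ge\Theta-5\delta.$$

Hence $\Gamma(p)\ge1-3\delta$ and $\mathcal E_p(\sigma^{BC})\le5\delta/2\le\varepsilon\Gamma(p)$. □

We turn to the guarantee in terms of $\Delta$. For Borda rankings, its constant is attained for every $n\ge3$. Take $M=2nE^{\mathcal C}$, where $E_{12}=-E_{21}=1$ and all other entries of $E$ vanish. All rankings are then Borda rankings, $\Delta=2n$, and $M[\cdot]$ ranges from $-2(n-2)$ to $2(n-2)$.

More generally, sorting by a gradient $G$ has excess cost at most $\|M-G\|_1$ (compare [6, lemma 4]). The next rule halves this bound for all gradients at once. It samples positions independently from a linear program, as is done in [9] for a restricted acyclic subgraph problem. What we use in addition is that this sampling can preserve all mean ranks exactly.

**Theorem 4.** *A deterministic polynomial-time rule outputs, for every profile with margin matrix $M$, a ranking $\sigma$ such that*

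$$\mathcal E_p(\sigma)\le\frac12\min_{G\text{ gradient}}\|M-G\|_1\le\frac12\Delta(p).$$

*If the Unique Games Conjecture holds and P ≠ NP, no polynomial-time rule guarantees $(\frac12-\varepsilon)\Delta(p)$ for a fixed $\varepsilon>0$.*

*Proof.* Consider the linear program whose variables are a doubly stochastic $n\times n$ matrix $\Pi$ and numbers $x_{ij}\ge0$ for $i\ne j$. With $F_i(k)=\sum_{l\le k}\Pi_{il}$, it maximizes $\sum_{i<j}M_{ij}(2x_{ij}-1)$ subject to

$$x_{ij}+x_{ji}=1,\qquad F_i(k)-F_j(k)\le x_{ij}\quad(0\le k\le n),\qquad\sum_{j\ne i}x_{ji}=\sum_k(k-1)\Pi_{ik}.$$

Each ranking gives a feasible point, so the optimum is at least $\|M\|$. Take an optimal solution. Independently for each $i$, draw $k_i$ from row $i$ of $\Pi$ and $X_i$ uniformly in $[k_i-1,k_i]$. Let $\sigma$ sort the $X_i$, and put $y_{ij}=\mathbb P(X_i<X_j)$.

The distribution function of $X_i$ is the linear interpolation of $F_i$, so $F_i\le F_j+x_{ij}$ on $[0,n]$. Hence $y_{ij}=\int F_i\,dF_j\le\frac12+x_{ij}$. Exchanging $i$ and $j$ gives $|x_{ij}-y_{ij}|\le\frac12$. Moreover, $\sum_jF_j(u)=u$ on $[0,n]$, so

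$$\sum_{j\ne i}y_{ji}=\int(u-F_i(u))\,dF_i(u)=\mathbb Ek_i-1=\sum_{j\ne i}x_{ji}.$$

The antisymmetric matrix $x-y$ thus has zero divergence, and is orthogonal to every gradient $G$. Consequently

$$\|M\|-\mathbb EM[\sigma]\le2\sum_{i<j}(M-G)_{ij}(x_{ij}-y_{ij})\le\|M-G\|_1.$$

To derandomize, note that $\mathbb EM[\sigma]=\mathbb E\sum_{i<j}M_{ij}\operatorname{sign}(k_j-k_i)$. Fix the $k_i$ one at a time without decreasing this conditional expectation. Then order each class of ties by the better of an arbitrary order and its reverse. This proves the first inequality. The gradient $G_{ij}=M_{in}-M_{jn}$ has $\|M-G\|_1=\Delta(p)$, which proves the second.

For the lower bound we use [10]. Under the Unique Games Conjecture, for each $\gamma>0$, it is NP-hard to distinguish digraphs in which some ranking directs a fraction $1-\gamma$ of the arcs forward from those in which none directs more than $\frac12+\gamma$ forward. Take a digraph on $n-1$ vertices with $e$ arcs, of which $e_{ij}$ go from $i$ to $j$. Add an isolated candidate $n$ and realize the margins $M_{ij}=2(e_{ij}-e_{ji})$. Then $\Delta(p)\le2e$.

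In the first case $\|M\|\ge2e(1-2\gamma)$, so a rule with constant $\frac12-\varepsilon\ge0$ finds a ranking with $M[\sigma]\ge4e(\varepsilon-\gamma)$. In the second case $\|M\|\le4e\gamma$. The choice $\gamma=\varepsilon/3$ separates the two cases. □

*Remark 1.* A proof of the Unique Games Conjecture is given in the recent preprint [14]. With it, the lower bound of theorem 4 needs only P ≠ NP. Theorem 3 uses neither the conjecture nor [14].

## 5 Conclusion

Measured against the sup norm of the Condorcet component, the Borda count has the best constant of any polynomial-time rule, unless P = NP. Measured against the inconsistencies of triples, the best constant is 1/2, assuming in addition the Unique Games Conjecture. Both lower bounds concern an unbounded number of candidates, and our reduction involves very large constants. It leaves open the largest function $\varepsilon(n)\to0$ for which $(1-\varepsilon(n))\Gamma(p)$ can be guaranteed in polynomial time.
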